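# Level curvatures of two correlated chaotic subsystems: removing the Cauchy tail

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the eigenvalue curvatures of a block-diagonal matrix under an independent full Gaussian perturbation. For two independent GOE or GUE blocks, Ergün and Fyodorov found that any inter-block perturbation gives the curvature distribution a Cauchy tail. We determine how far correlations between the blocks can suppress this tail when each block keeps its exact law.

For every $\beta>0$ and every size $N$, we construct two Gaussian $\beta$-ensemble spectra whose mutual distance is, with probability one, at least a fixed fraction of the central mean level spacing. The fraction depends only on $\beta$.

For $\beta=1,2$ and levels at the band centre, the inter-block part of the curvature then has an exponential tail, uniformly in $N$. In the large-$N$ limit the total curvature has the Zakrzewski–Delande tail, with the same coefficient, at every fixed ratio $r$ of inter- to intra-block variances. No joint law of the blocks with disjoint spectra gives a faster than exponential decay in the first case, or a higher power in the second. For every such law the limiting curvature density is at most $C/r$.

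## I. Introduction

The energy levels of a quantum chaotic system are commonly modelled by the eigenvalues of a matrix from the Gaussian Orthogonal Ensemble (GOE, $\beta=1$) or the Gaussian Unitary Ensemble (GUE, $\beta=2$) [1]. The same ensembles describe the response of the levels to an external parameter. A standard measure of this response is the level curvature $\kappa$.

Gaspard and co-authors [2] traced large curvatures to close pairs of levels, and showed that level repulsion makes their density decay as $|\kappa|^{-\beta-2}$. Zakrzewski and Delande [3] proposed the whole distribution, which was then derived by von Oppen and by Fyodorov and Sommers [4]. Later work is reviewed in [5].

A symmetry splits the spectrum into subsequences. Measurements on quartz blocks [6] raised the question of how this affects curvatures [7]. Ergün and Fyodorov [8] solved a model with two independent Gaussian blocks and a perturbation that mixes them. They found that the Zakrzewski–Delande law is convolved with a Cauchy law. The symmetry thus leaves two marks: a lower peak, and a far tail $|\kappa|^{-2}$.

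The Cauchy law is very stable. Aizenman and Warzel [9] proved that it governs the Stieltjes transform of a general stationary spectrum, under mild conditions and with or without level repulsion. To escape it in a homogeneous spectrum, one has to correlate the two subsequences. It is not obvious that there is room for this if each must remain exactly GOE or GUE.

The closest constructions we know concern determinantal processes on a discrete set, which under suitable conditions can be coupled to be disjoint [10, 11]. On the real line disjointness is automatic and gives no control of curvatures. Couplings that keep two Markov processes apart are studied in [12]. We know of no earlier coupling of two random matrix spectra with a separation of the order of the level spacing.

In this paper we construct such a coupling, for every $\beta>0$ and every matrix size (Theorem 1). For $\beta=1,2$, at the band centre, we show that it removes the Cauchy tail completely (Theorem 2). We also show that no other coupling improves the orders of decay, and that none prevents the peak from dropping under a strong inter-block perturbation (Theorem 3).

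Several ingredients come from earlier work. The coupling has the form of a Widom–Rowlinson mixture [13], with weights solving a Schrödinger system for prescribed marginals [14]. We estimate probabilities by moving levels, adapting the isotropic averaging argument developed by Thoma [15] for Coulomb gases in dimension at least two. Lemma 1 is a weighted polynomial inequality of Logvinenko–Sereda type [16]. The main new step is to find a class of weights that the Schrödinger iteration preserves, with a separation independent of $N$.

We first treat the spectra, for all $\beta$ at once, and then turn to curvatures.

## II. General relations

The model of [8] is

$$
\mathcal H(\varepsilon)=\begin{pmatrix}\hat H_1&0\\0&\hat H_2\end{pmatrix}+\varepsilon\begin{pmatrix}\hat J_1&\hat V\\ \hat V^\dagger&\hat J_2\end{pmatrix},
$$

with real ($\beta=1$) or complex ($\beta=2$) blocks of size $N\times N$. We choose units in which each $\hat H_p$ has density proportional to $\exp(-\beta\,\mathrm{Tr}\hat H_p^2/4N)$. The spectra $X=\{x_i\}$ of $\hat H_1$ and $Y=\{y_i\}$ of $\hat H_2$ then each have the law

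$$
\mu(dY)\propto W(Y)\,dY,\qquad W(Y)=\prod_{i<j}|y_i-y_j|^\beta\prod_i e^{-\beta y_i^2/4N}. \tag{1}
$$

This formula defines $\mu$ for all $\beta>0$. The mean level spacing at the centre tends to $\pi$. We identify tuples of distinct points with sets, and write $|\cdot|$ for the Lebesgue measure of a set.

We allow any joint law of $\hat H_1,\hat H_2$ with these marginals and with $X\cap Y=\emptyset$ almost surely. The perturbation is independent of this pair. Its blocks are independent: the $\hat J_p$ are GOE or GUE matrices with off-diagonal variance $1$, and $\hat V$ has independent centred Gaussian entries of variance $r>0$.

As in [8], the curvature of $x_i$ is the coefficient of $\varepsilon^2$ in its expansion:

$$
\kappa_i=\kappa_i^{\rm d}+r\kappa_i^{\rm off},\qquad
\kappa_i^{\rm d}=\sum_{k\ne i}\frac{w_{ik}}{x_i-x_k},\qquad
\kappa_i^{\rm off}=\sum_k\frac{w'_{ik}}{x_i-y_k}. \tag{2}
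$$

For fixed $i$, given $\hat H_1,\hat H_2$, the numerators are independent copies of $w=\chi^2_\beta/\beta$. This follows from the orthogonal or unitary invariance of the perturbation.

We sample the levels in $I=[-1,1]$. With angular brackets denoting expectation, put

$$
\mathcal P_N(A)=\frac{\langle\#\{i:x_i\in I,\ \kappa_i\in A\}\rangle}{\langle\#(X\cap I)\rangle},\qquad T_N(\tau)=\mathcal P_N(\{|\kappa|>\tau\}). \tag{3}
$$

The tails $T_N^{\rm d}$ and $T_N^{\rm off}$ are defined in the same way from $\kappa^{\rm d}$ and $\kappa^{\rm off}$.

For $\beta=1,2$ we use two known results about a single block.

**(A)** As $N\to\infty$, the spectrum $X$ converges in law to the sine process of density $1/\pi$, and $\langle\#(X\cap I)\rangle\to2/\pi$. In that process an interval of length $s$ is empty with probability at most $Ce^{-cs}$. For $0<s\le1$, the mean number of its points in $I$ that have a neighbour closer than $s$ is at least $cs^{\beta+1}$. See [1].

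**(B)** The law of $\kappa^{\rm d}$ converges to the Zakrzewski–Delande law, with density proportional to $(1+\kappa^2)^{-1-\beta/2}$ [3, 4]. Its tail $T_{\rm ZD}(\tau)$ is asymptotic to a positive multiple of $\tau^{-\beta-1}$.

For independent blocks, the result of [8] makes $\kappa^{\rm off}$ a standard Cauchy variable in the limit. The tail of $\kappa$ is then asymptotic to $2r/(\pi\tau)$.

Our next task is to keep the denominators $x_i-y_k$ away from zero without changing (1). Throughout, $C$ and $c$ are positive constants that depend only on $\beta$ and may change from line to line.

## III. Moving levels: arbitrary $\beta$

### A. One level

We need to move a level into a prescribed set while losing little of the weight $W$. For $\ell\ge1$, call a Borel set $E\subset\mathbb R$ **$\ell$-thick at $t$** if $|\mathbb R\setminus E|\le N/2$ and

$$
\big|[y-R,y+R]\setminus E\big|\le R/2\qquad\text{for all }y\in\mathbb R,\ R\ge\ell+\sqrt{|y-t|}.
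$$

The property is preserved when $E$ or $\ell$ is enlarged. It implies that $E$ is $(\ell+\sqrt{|t-t'|})$-thick at any $t'$. Write $q(x)=e^{-\beta\sqrt{|x-t|}}$.

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Let $E$ be $\ell$-thick at $t$, and let $p$ be a monic polynomial of degree at most $N$ with real zeros. Then, for $|y-t|\le\ell^2$,*

$$
\left(|p(y+i\ell)|e^{-y^2/4N}\right)^\beta\le e^{C_0\beta\ell}\int_E\left(|p(x)|e^{-x^2/4N}\right)^\beta q(x)\,dx. \tag{4}
$$

*Proof.* Put $u(z)=\log|p(z)|-(\mathrm{Re}\,z)^2/4N$. The harmonic measure of the segment $[-N,N]$, seen from the point $iR$ of its complement, is

$$
\omega_R(dv)=\frac{R\sqrt{N^2+R^2}}{\pi(v^2+R^2)\sqrt{N^2-v^2}}\,dv .
$$

It is the law of $v=Nb\xi/\sqrt{1+b^2\xi^2}$, where $\xi$ is standard Cauchy and $b=R/\sqrt{N^2+R^2}$. In particular it is symmetric and $|v|\le R|\xi|$. Hence

$$
\int\sqrt{|v|}\,d\omega_R\le\sqrt{2R},\qquad \int v^2d\omega_R=\frac{N^2b}{1+b}\le RN.
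$$

Let $\mathsf g$ be the Green function of the complement of the segment, with pole at infinity. Then $\mathsf g(iR)=\operatorname{arsinh}(R/N)\le R/N$. For real $x$, the function $\log|p(x+\zeta)|-(\deg p)\,\mathsf g(\zeta)$ is subharmonic and bounded above off the segment. Therefore

$$
u(x+iR)\le\int u(x+v)\,\omega_R(dv)+2R .
$$

Set $K=64$. Let $\Lambda$ be the maximum of $u(x)-K\sqrt{|x-t|}$ over real $x$, attained at $x_*$. The last inequality gives

$$
u(x+iR)\le\Lambda+K\sqrt{|x-t|}+K\sqrt{2R}+2R. \tag{5}
$$

In particular,

$$
u(y+i\ell)\le\Lambda+(3K+2)\ell. \tag{6}
$$

It remains to show that $u$ is large on a part of $E$ near $x_*$. Put $R_*=\ell+\sqrt{|x_*-t|}$ and $R=\min(R_*,N)$. Write the zeros of $p$ as $x_*+a_j$. Then (5) at $x=x_*$ reads

$$
\frac12\sum_j\log(1+R^2/a_j^2)\le K\sqrt{2R}+2R. \tag{7}
$$

By thickness, the set $\Omega=\{v\in[0,R]:x_*+v\in E,\ x_*-v\in E\}$ has measure at least $R/2$. For every real $a\neq0$ we claim that

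$$
\frac1{|\Omega|}\int_\Omega\log|1-v^2/a^2|\,dv\ge-30\log(1+R^2/a^2). \tag{8}
$$

For $|a|\ge2R$ this follows from $\log(1-s)\ge-2\log(1+s)$, valid for $0\le s\le1/4$. For $|a|<2R$, each of $\log|v\pm a|$ has mean at least $\log(R/4)-1$ on $\Omega$. The left side of (8) is then at least $-2-\log64$, which exceeds $-30\log(5/4)$.

The set $U=(x_*+\Omega)\cup(x_*-\Omega)$ lies in $E$ and has $|U|\ge1$. On $U$ we have $\sqrt{|x-t|}\le2R_*$. Also $R^2/4N\le R_*/4$ and $u(x_*)=\Lambda+K(R_*-\ell)$. Thus (7) and (8) give

$$
\frac1{|U|}\int_U\left(u(x)-\sqrt{|x-t|}\right)dx\ge\Lambda-K\ell+(K-63)R_*-30K\sqrt{2R_*}.
$$

The sum of the last two terms is bounded below by an absolute constant. Jensen's inequality and (6) now give (4). ∎

### B. Several levels

Let $M\ge4$ be an integer, to be fixed in Section IV. Until it is fixed, the constants $C$ do not depend on it.

A **cluster** is a nonempty finite set $S$ with $\operatorname{diam}S\le\#S/M$. We measure the crowding of a finite set $X$, as seen from $t$, by

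$$
m(X,t)=\max\Big(\{1\}\cup\{\#S:\ S\subset X\text{ is a cluster},\ \operatorname{dist}(t,S)\le(\#S)^2\}\Big).
$$

This quantity is nondecreasing in $X$. For any interval $J\subset[t-d,t+d]$,

$$
\#(X\cap J)\le\max\big(M|J|,\ \sqrt d,\ m(X,t)\big). \tag{9}
$$

Indeed, if the count exceeds the first two numbers, then $X\cap J$ is one of the clusters in the definition.

Call a Borel function $f$ on sets of at most $N$ points an **admissible weight** if $f(\emptyset)=1$, $f$ is nondecreasing under inclusion, and

$$
f(X)\le e^{m^2}f(X\setminus S)\quad\text{whenever } m\ge m(X,t),\ \ S\subset X\cap\left[t-\tfrac mM,\,t+\tfrac mM\right]. \tag{10}
$$

Here $t$ and $m$ are real. Deleting points one at a time with $m=N$ shows that $1\le f\le e^{N^3}$.

In the rest of this section, $f$ is admissible and $\nu$ is the probability measure proportional to $f\mu$. We write $\nu[E]$ for $\nu(Y\subset E)$.

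**Lemma 2.** *Let $E$ be $\ell$-thick at $t$, and let $1\le k\le N$, $n\ge1$, $L>0$, $0<\theta\le1$. Let $\mathcal S$ be a permutation-invariant Borel subset of $[t-\ell^2,t+\ell^2]^k$. If $\theta<1$, assume that its elements have diameter at most $\theta\ell$.*

*Let $\mathcal A$ be the event that $m(Y,t)\le n$ and that some $S\subset Y$ satisfies*

$$
S\in\mathcal S,\qquad Y\setminus S\subset E,\qquad f(Y)\le Lf(Y\setminus S).
$$

*Then*

$$
\nu(\mathcal A)\le L\,e^{C_0\beta k\ell}\,\theta^{\beta k(k-1)/2}\,|\mathcal S|\,\frac{[C(M+n+k)]^k}{k!}\;\nu[E]. \tag{11}
$$

*Proof.* As a function of one level $y$, the weight $W$ is proportional to $(|p(y)|e^{-y^2/4N})^\beta$, where $p$ vanishes at the other levels. We move the points of $S$ in turn. If $j$ of them remain to be moved after $y$, then $|p(y)|\le\theta^j|p(y+i\ell)|$. With $Y'=Y\setminus S$, applying Lemma 1 $k$ times gives

$$
W(Y',S)\le e^{C_0\beta k\ell}\theta^{\beta k(k-1)/2}\int_{E^k}W(Y',S')\prod_{s\in S'}q(s)\,dS'.
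$$

Moreover $f(Y)\le Lf(Y')\le Lf(Y'\cup S')$, and $m(Y',t)\le n$. Integrate over $Y'\subset E$ and $S\in\mathcal S$, and sum over the $\binom Nk$ choices of labels for $S$. This yields

$$
\nu(\mathcal A)\le Le^{C_0\beta k\ell}\theta^{\beta k(k-1)/2}|\mathcal S|\int_{Y\subset E}\ \sum_{\substack{S'\subset Y,\ \#S'=k\\ m(Y\setminus S',t)\le n}}\ \prod_{s\in S'}q(s)\ \nu(dY).
$$

If the sum has a term $S'$, apply (9) to $Y\setminus S'$ on unit intervals. We obtain

$$
\sum_{y\in Y}q(y)\le k+2\sum_{j\ge0}\max(M,\sqrt{j+1},n)\,e^{-\beta\sqrt j}\le C(M+n+k).
$$

The sum over $S'$ is at most $(\sum_{y\in Y} q(y))^k/k!$, which proves (11). ∎

### C. Crowded spectra

Spreading out a cluster gains more in $W$ than it can lose in $f$. This gives the following estimate.

**Lemma 3.** *There are $n_0\ge2$ and $M_0$, depending only on $\beta$, such that the following holds. If $M\ge M_0$, $n\ge n_0$ and $E$ is $n$-thick at $t$, then*

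$$
\nu\big(Y\subset E,\ m(Y,t)\ge n\big)\le e^{-n^2}\nu[E]. \tag{12}
$$

*Proof.* On this event choose a cluster $S\subset Y$ maximizing $2(\#S)^2-\operatorname{dist}(t,S)$, and put $k=\#S$. The maximum is at least $m(Y,t)^2$. Hence

$$
n\le m(Y,t)\le2k,\qquad \operatorname{dist}(t,S)\le2k^2 .
$$

Let $s$ be a point of $S$ nearest to $t$. Suppose that a cluster $S'\subset Y$ of size $k'$ has $\operatorname{dist}(s,S')\le k'^2$. Then $\operatorname{dist}(t,S')\le\operatorname{dist}(t,S)+k'^2$, and maximality gives $k'^2\le2k^2$. Thus $m(Y,s)\le2k$, and (10) yields $f(Y)\le e^{4k^2}f(Y\setminus S)$.

Apply Lemma 2 with $\ell=2k$, $\theta=1/M$, $L=e^{4k^2}$, and with $2k$ in place of $n$. For $\mathcal S$ take the tuples in $[t-4k^2,t+4k^2]^k$ of diameter at most $k/M$. Then $|\mathcal S|\le8k^2(2k/M)^{k-1}$, so

$$
|\mathcal S|\,[C(M+3k)]^k\le Me^{Ck^2}.
$$

The contribution of a given $k$ is therefore at most $e^{Ck^2}M^{1-\beta k(k-1)/2}\nu[E]$.

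Choose $n_0$ so that the exponent of $M$ is at most $-\beta k^2/4$ for $k\ge n_0/2$. Then choose $M_0$ so that the contribution is at most $e^{-8k^2}\nu[E]$. Summing over $k\ge n/2$ gives (12). ∎

## IV. Separated spectra: arbitrary $\beta$

### A. The cost of avoiding a spectrum

Take $0<\delta\le1/(16M)$. For a set $X$ of at most $N$ points, put

$$
E_X=\{y:\operatorname{dist}(y,X)\ge\delta\},\qquad E_\emptyset=\mathbb R .
$$

We first check that

$$
m(X,t)\le m\quad\Longrightarrow\quad E_X\text{ is }\max(1,m/M)\text{-thick at }t. \tag{13}
$$

The complement of $E_X$ has measure at most $2\delta N\le N/2$. If $R\ge\max(1,m/M)+\sqrt{|y-t|}$, then $[y-2R,y+2R]$ lies within distance $3R^2$ of $t$. By (9) it contains at most $4MR$ points of $X$. Only these points can remove anything from $[y-R,y+R]$, and they remove at most $8\delta MR\le R/2$.

The key fact is that the reciprocal of an avoidance probability is again admissible.

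**Lemma 4.** *One can choose $M$ and $\delta$, depending only on $\beta$, so that the following holds for every $N$. If $f$ is admissible and $\nu\propto f\mu$, then $X\mapsto1/\nu[E_X]$ is admissible.*

*Proof.* Fix $X,t,m,S$ as in (10). Put

$$
E=E_X,\qquad E'=E_{X\setminus S},\qquad Q=E'\setminus E.
$$

It suffices to prove

$$
\nu[E']\le e^{m^2}\nu[E]. \tag{14}
$$

Indeed, iterating (14) shows that $\nu[E_X]>0$, and the other requirements are immediate. The set $Q$ lies within distance $\delta$ of $S$. By (13), both $E$ and $E'$ are $\max(1,m/M)$-thick at $t$. We assume $M\ge\max(M_0,n_0,4)$.

*Case $m\ge M^2$.* Put $n=2m/M$, so that $n\ge2M$ and $Q\subset[t-n,t+n]$. Let $t_j=t+jn/M$ for integers $|j|\le M$. Since $n/2+\sqrt n\le n$, the set $E'$ is $n$-thick at each $t_j$.

Let $\mathcal G$ be the event that $Y\subset E'$ and $m(Y,t_j)\le n$ for all $j$. Lemma 3 gives

$$
\nu(\mathcal G)\ge\big(1-(2M+1)e^{-n^2}\big)\nu[E']\ge\tfrac12\nu[E'].
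$$

On $\mathcal G$, the number $k=\#(Y\cap Q)$ is at most $2Mn$, by (9). These points can be deleted in $2M+1$ batches, each lying within $n/M$ of some $t_j$. By (10),

$$
f(Y)\le e^{3Mn^2}f(Y\setminus Q).
$$

For $k\ge1$, apply Lemma 2 to the smaller set $E$, with $\ell=n$, $\theta=1$ and $\mathcal S=Q^k$. Since $M+n+k\le3n^2$, the contribution of this $k$ to $\nu(\mathcal G)$ is at most

$$
e^{3Mn^2}e^{C_0\beta kn}(Cn^3)^k\,\nu[E]\le e^{CMn^2}\nu[E].
$$

The contribution of $k=0$ is at most $\nu[E]$. Summing over $k\le 2Mn$, we obtain

$$
\nu[E']\le e^{C_1Mn^2}\nu[E]=e^{4C_1m^2/M}\nu[E],
$$

where $C_1$ depends only on $\beta$. We now fix $M$, requiring also $M\ge4C_1$. This proves (14) in the first case, for every $\delta\le1/(16M)$.

*Case $m<M^2$.* Put $n=2M^2$. Then $Q\subset[t-n/M,t+n/M]$, and $E'$ is $n$-thick at $t$. By (9) we have $\#S\le2M^2$, so $|Q|\le4\delta M^2$.

By Lemma 3, the event that $Y\subset E'$ and $m(Y,t)>n$ has probability at most $\nu[E']/4$.

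Consider next the event that $Y\subset E'$, $m(Y,t)\le n$ and $Y$ meets $Q$. Deleting one point of $Y\cap Q$ reduces $f$ by a factor of at most $e^{n^2}$. Apply Lemma 2 to $E'$, with $k=1$, $\ell=n$ and $\mathcal S=Q$. The probability of this event is at most

$$
e^{n^2+C_0\beta n}\cdot4\delta M^2\cdot C(M+n+1)\,\nu[E'].
$$

We fix $\delta\le 1/(16M)$ so small that this is at most $\nu[E']/4$. Then $\nu[E]\ge\nu[E']/2$, which implies (14) because $m\ge1$. ∎

### B. Restoring the marginals

For $g\in L^2(\mu)$ write

$$
Z_g(X)=\int_{Y\subset E_X}g(Y)\,\mu(dY).
$$

Let $\mathcal K$ consist of all $g$ with $0\le g\le e^{N^3}$ and $\int g\,d\mu=1$ that satisfy

$$
Z_g(X\setminus S)\le e^{m^2}Z_g(X)
$$

for all $X,t,m,S$ as in (10). The set $\mathcal K$ is convex, bounded and weakly closed. It is therefore compact and metrizable in the weak topology. Lemma 4 with $f=1$ shows that it contains $g=1$.

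For $g\in\mathcal K$ the weight $1/Z_g$ is admissible, and so lies between $1$ and $e^{N^3}$. By Lemma 4, the map

$$
\Phi(g)=\frac{1/Z_g}{\int(1/Z_g)\,d\mu}
$$

sends $\mathcal K$ into itself.

If $g_j\to g$ weakly in $\mathcal K$, then $Z_{g_j}(X)\to Z_g(X)$ for every $X$. Bounded convergence gives $\Phi(g_j)\to\Phi(g)$ in $L^2(\mu)$. The Schauder–Tychonoff theorem states that a continuous self-map of a nonempty compact convex set in a Hausdorff locally convex space has a fixed point. Hence some $g\in\mathcal K$ satisfies $gZ_g=\gamma$ almost everywhere, for a constant $\gamma>0$.

Now set

$$
\Pi(dX,dY)=\gamma^{-1}g(X)g(Y)\prod_{i,k}\mathbf 1_{\{|x_i-y_k|\ge\delta\}}\ \mu(dX)\,\mu(dY). \tag{15}
$$

Integration over $Y$ gives $\gamma^{-1}gZ_g\,\mu=\mu$. By symmetry the other marginal is also $\mu$. This proves our main result.

**Theorem 1.** *For every $\beta>0$ there is $\delta=\delta(\beta)>0$ with the following property. For every $N\ge1$ there is an exchangeable pair of random spectra $X,Y$, each with exactly the law (1), such that*

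$$
\min_{i,k}|x_i-y_k|\ge\delta\qquad\text{with probability one.}
$$

For $\beta=1,2$, conjugating the two diagonal matrices by independent Haar matrices gives two exact GOE or GUE blocks. We call them the **separated pair**.

For these ensembles the order of the separation is optimal. An interval shorter than the separation cannot meet both spectra, so it meets each with probability at most $1/2$. By (A), a sufficiently long fixed interval violates this for large $N$.

## V. Level curvatures: $\beta=1,2$

### A. The separated pair

We need a bound on $G=\sum_k(i-y_k)^{-1}$ under $\mu$, where $i=\sqrt{-1}$. It follows from the loop equation argument of [17], which is short in this case.

Integrating $\sum_k\partial_{y_k}[FW/(i-y_k)]$ over $\mathbb R^N$ gives

$$
\left\langle\frac\beta2F\Big(G^2-\frac{iG}N+1\Big)+\Big(1-\frac\beta2\Big)F\sum_k\frac1{(i-y_k)^2}+\sum_k\frac{\partial_{y_k}F}{i-y_k}\right\rangle=0 .
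$$

Take $F=G^{j-2}\bar G^{j}$ with an integer $j\ge2$, and use $\sum_k(1+y_k^2)^{-1}=|\mathrm{Im}\,G|\le|G|$. The result is

$$
\langle|G|^{2j}\rangle\le2\langle|G|^{2j-1}\rangle+(1+4j)\langle|G|^{2j-2}\rangle .
$$

Hölder's inequality gives $\langle|G|^{2j}\rangle^{1/2j}\le C\sqrt j$. Since $\#(Y\cap I)\le2|G|$, and $X$ has the same law as $Y$, we obtain

$$
\mathrm{Prob}(|G|>s)\le Ce^{-cs^2},\qquad \big\langle(\#(X\cap I))^2\big\rangle\le C, \tag{16}
$$

uniformly in $N$.

Consider a level $x\in X\cap I$ of the separated pair, and put $a_k=1/(x-y_k)$. Then $|a_k|\le1/\delta$ and $|i-y_k|\le3|x-y_k|/\delta$. Consequently

$$
\sum_ka_k^2\le\frac{9}{\delta^2}|G|,\qquad \Big|\sum_ka_k-G\Big|\le\frac{3\sqrt2}{\delta}|G| .
$$

For $|s|\le\beta/4$ we have $\langle e^{sw}\rangle=(1-2s/\beta)^{-\beta/2}\le e^{s+2s^2/\beta}$. Apply the exponential Markov inequality with parameter $\lambda=\beta\delta/4$. Given the blocks, the probability that $|\kappa^{\rm off}|>\tau$ at this level is at most

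$$
\min\big(1,2e^{-\lambda\tau+C|G|}\big)\le2e^{-\lambda\tau/2}+\mathbf 1_{\{|G|>\lambda\tau/(2C)\}} .
$$

Sum over $x\in X\cap I$, and use the Cauchy–Schwarz inequality with (16). The denominator in (3) is positive for each $N$, and so is bounded below by (A). Hence $T_N^{\rm off}(\tau)\le Ce^{-c\tau}$.

Finally, for $\tau>1$, formula (2) implies

$$
T^{\rm d}_N(\tau+\sqrt\tau)-T_N^{\rm off}(\sqrt\tau/r)\le T_N(\tau)\le T_N^{\rm d}(\tau-\sqrt\tau)+T_N^{\rm off}(\sqrt\tau/r).
$$

Together with (B), this gives the following.

**Theorem 2.** *Let $\beta\in\{1,2\}$, and sample curvatures as in (3). For the separated pair,*

$$
T_N^{\rm off}(\tau)\le Ce^{-c\tau}\qquad\text{for all }N\ge1,\ \tau\ge0.
$$

*For every fixed $r>0$,*

$$
\lim_{\tau\to\infty}\ \limsup_{N\to\infty}\left|\frac{T_N(\tau)}{T_{\rm ZD}(\tau)}-1\right|=0 .
$$

### B. Arbitrary pairs

Now let the blocks have any joint law allowed in Section II. For $\beta=1,2$ the density of $w$ decreases on $(0,\infty)$. Therefore

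$$
\mathrm{Prob}(|aw+b|>\tau)\ge\mathrm{Prob}(w>2\tau/|a|)\qquad(a\ne0,\ b\in\mathbb R). \tag{17}
$$

By (A), for large $N$ the spectrum $X$ meets $I$ with probability at least some $c_0>0$. Choose a fixed interval $J\supset I$ that $Y$ misses with probability at most $c_0/2$ for large $N$. Whatever the joint law, with probability at least $c_0/2$ some level of $X\cap I$ has a level of $Y$ within distance $|J|$. Apply (17) to the corresponding term of $\kappa^{\rm off}$, conditioning on the other terms. This gives

$$
T_N^{\rm off}(\tau)\ge c\,\mathrm{Prob}(w>2|J|\tau)\ge ce^{-C\tau}.
$$

Similarly, suppose that a level of $X$ has a neighbour in $X$ closer than $1/\tau$. By (17), its total curvature exceeds $\tau$ in modulus with conditional probability at least $\mathrm{Prob}(w>2)$. For $\tau\ge1$, fact (A) and Fatou's lemma bound the lower limit of the mean number of such levels in $I$ from below by $c\tau^{-\beta-1}$.

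For the peak, let $D$ be the distance from the origin to the third nearest level of $Y$. At any $x\in I$, the three corresponding terms of (2) have coefficients of modulus at least $r/(1+D)$. Given the blocks, the characteristic function of $\kappa$ at frequency $s$ thus has modulus at most

$$
\left(1+\frac{4r^2s^2}{\beta^2(1+D)^2}\right)^{-3\beta/4}.
$$

By Fourier inversion, the conditional density of $\kappa$ is at most $C(1+D)/r$. The Cauchy–Schwarz inequality and (16) give, for any Borel set $A$,

$$
\mathcal P_N(A)\le C\left\langle\min\big(1,\ |A|(1+D)/r\big)^2\right\rangle^{1/2}.
$$

The right side involves only $Y$, and it converges to its value for the sine process. In that process $D>s$ forces one of three equal parts of $[-s,s]$ to be empty. By (A), $D$ therefore has a finite second moment. We have proved the following limits on what correlations can achieve.

**Theorem 3.** *Let $\beta\in\{1,2\}$ and $r>0$. For each $N$ take any joint law of two GOE, respectively GUE, blocks with almost surely disjoint spectra. Then, for all $\tau\ge1$ and all Borel sets $A$,*

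$$
\liminf_{N\to\infty}T_N^{\rm off}(\tau)\ge ce^{-C\tau},\qquad
\liminf_{N\to\infty}T_N(\tau)\ge c\tau^{-\beta-1},\qquad
\limsup_{N\to\infty}\mathcal P_N(A)\le\frac{C|A|}{r}.
$$

*The constants depend only on $\beta$.*

The separated pair attains the first two bounds, up to the values of $c$ and $C$. The independent pair of [8] attains the order of the third as $r\to\infty$, since its peak is asymptotic to $1/(\pi r)$.

## VI. Discussion

A rough comparison of costs explains why Theorem 1 is possible. A run of $n$ levels of $X$ spaced by $\delta$ forces a gap of length about $\delta n$ in $Y$. Such runs occur with positive probability for every $n\le N$, so the coupling must respond on all scales. The logarithmic cost of the run is of order $n^2\log(1/\delta)$, while that of the gap is only of order $\delta^2n^2$. There are thus enough gaps to accommodate the runs. Condition (10) lets us make this comparison at all places and scales at once, including the effect of each spectrum on the weight of the other.

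The construction passes to infinite spectra. For every $\beta>0$, the law (1) converges to the $\mathrm{Sine}_\beta$ process of density $1/\pi$ [18]. The laws (15) are therefore tight, and separation by $\delta$ is a closed condition. Take a subsequential limit, average it over translations in growing intervals, and take a further limit. The result is a jointly stationary pair of $\mathrm{Sine}_\beta$ processes at mutual distance at least $\delta$.

Our value of $\delta$ is very small, and we have not determined the best one. The coupling comes from a fixed-point theorem, so we have no closed formula for its curvature distribution. We do not claim that it describes a particular experiment.

In conclusion, the Cauchy tail found in [8] is not forced by the symmetry and the exact random matrix statistics of each subsystem. It depends on their joint law. Ergün and Fyodorov observed that the peak reacts to a symmetry more readily than the tail. For correlated Gaussian blocks the contrast is stronger: the tail can keep its Zakrzewski–Delande form at every fixed $r$, while the peak must fall at least as fast as $1/r$.
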